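# A Short Proof of the Passive-Aggressive Loss Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the loss bound of Crammer, Dekel, Shalev-Shwartz and Singer for online classification, regression and uniclass prediction. The proof lets the insensitivity parameter of a single update vary. The progress made by that update then follows from one observation: an affine function that is non-negative for all large arguments is non-decreasing. Convexity, gradients and properties of projections play no role. The same argument handles the unrealizable case, and it yields a slightly stronger bound which is exact for regression.

## 1 Introduction

In this paper we revisit the main theorem of [5], which bounds the cumulative loss of the additive Passive-Aggressive (PA) algorithm on three online problems at once. On round $t$ the learner holds a vector $\mathbf w_t\in\mathbb R^n$ and is shown an example $\mathbf z_t$. It pays the amount by which a *discrepancy* $\delta(\mathbf w_t;\mathbf z_t)$ exceeds a threshold $\epsilon$. If it pays anything, it moves in a direction $\mathbf v_t$ until the discrepancy equals $\epsilon$. Table 1 lists the three problems.

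| Problem | Example $\mathbf z_t$ | Discrepancy $\delta(\mathbf w;\mathbf z_t)$ | Direction $\mathbf v_t$ |
|---|---|---|---|
| Classification | $\mathbf x_t\in\mathbb R^n,\ y_t=\pm1$ | $-y_t(\mathbf w\cdot\mathbf x_t)$ | $y_t\mathbf x_t$ |
| Regression | $\mathbf x_t\in\mathbb R^n,\ y_t\in\mathbb R$ | $\lvert y_t-\mathbf w\cdot\mathbf x_t\rvert$ | $\operatorname{sign}(y_t-\mathbf w_t\cdot\mathbf x_t)\,\mathbf x_t$ |
| Uniclass | $\mathbf x_t\in\mathbb R^n$ | $\lVert\mathbf x_t-\mathbf w\rVert$ | $(\mathbf x_t-\mathbf w_t)/\lVert\mathbf x_t-\mathbf w_t\rVert$ |

Table 1: The three problems of [5].

Our idea is to follow the line of the update *backwards*, toward ever larger discrepancy. A vector with a large discrepancy must be far from any vector that fits the example. We show that this crude fact, applied along the whole line, already gives the bound with its exact constants.

**Related work:** Measuring progress by the squared distance to a fixed solution goes back at least to Agmon [1], and we keep this device. The proofs known to us estimate the progress of one round in one of two ways.

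The first expands the squared distance, bounds the cross term by the gradient inequality for convex functions (or a direct check of it), and substitutes the step size. This is the route of [5] and of Lemma 1 in its journal version [6]. It is also Polyak's analysis of his step size [11], of which Hazan and Kakade [8] give a very compact account. Herbster [9] obtained the squared hinge-loss bound before [5].

The second identifies the update as a projection and uses the obtuse-angle property of projections onto convex sets (cf. [3]). The term that is linear in the loss then comes from a ball contained in all the sets, as in Moreau's inequality (cf. [10]) and Raik's finite-length theorem (cf. [2]).

Our argument takes neither route. Extracting information from a Lipschitz function along a ray on which it grows at full speed is, however, a classical idea. It underlies Busemann functions [4] and transport rays [7]. We have not seen it used for online loss bounds. No cited result is needed in the proofs below.

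## 2 The Loss and the Algorithm

The loss in all three problems is $\ell_\epsilon(\mathbf w;\mathbf z)=\max\{0,\delta(\mathbf w;\mathbf z)-\epsilon\}$. For regression and uniclass $\epsilon\ge0$. For classification $\epsilon$ may be negative, and $\epsilon=-1$ gives the hinge loss. We abbreviate $\delta_t=\delta(\mathbf w_t;\mathbf z_t)$ and $\ell_t=\ell_\epsilon(\mathbf w_t;\mathbf z_t)$.

We allow any initial vector $\mathbf w_1$. If $\ell_t=0$, the PA algorithm [5, Fig. 1] keeps $\mathbf w_{t+1}=\mathbf w_t$. Otherwise it sets $\mathbf w_{t+1}=\mathbf w(\epsilon)$, where

$$\mathbf w(s)=\mathbf w_t+\frac{\delta_t-s}{\|\mathbf v_t\|^2}\,\mathbf v_t\ . \tag{1}$$

(On a round with $\ell_t>0$, the direction vanishes only if $\mathbf x_t=\mathbf 0$ in classification or regression. Every vector then suffers the same positive loss, so this cannot happen in the realizable case.)

We need two facts, both read off Table 1. First, the update reaches the discrepancy it aims at:

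$$\delta(\mathbf w(s);\mathbf z_t)=s\qquad\text{for all } s\ge\epsilon\ . \tag{2}$$

Indeed, in the three problems respectively, $-y_t\,\mathbf w(s)\cdot\mathbf x_t=s$, $\ y_t-\mathbf w(s)\cdot\mathbf x_t=\pm s$, and $\mathbf x_t-\mathbf w(s)=s\,\mathbf v_t$. Second, for all $\mathbf w$ and $\mathbf u$,

$$\delta(\mathbf w;\mathbf z_t)-\delta(\mathbf u;\mathbf z_t)\le\|\mathbf v_t\|\,\|\mathbf w-\mathbf u\|\ . \tag{3}$$

For classification and regression $\|\mathbf v_t\|=\|\mathbf x_t\|$, and this follows from Cauchy–Schwarz. For uniclass $\|\mathbf v_t\|=1$, and it is the triangle inequality.

## 3 Analysis

We now state and prove Theorem 1 of [5]. We then compare the proof with the earlier ones.

**Theorem 1** *Consider any sequence of examples for one of the problems in Table 1, and suppose that $\mathbf w^\star$ and $\epsilon^\star$ satisfy $\ell_{\epsilon^\star}(\mathbf w^\star;\mathbf z_t)=0$ for every $t$. Let $B\ge\|\mathbf x_t\|^2$ for every $t$ in classification and regression, and let $B=1$ in uniclass. Then for every $\epsilon\ge\epsilon^\star$ and $T\ge1$, the losses of the PA algorithm satisfy*

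$$\sum_{t=1}^T\ell_t^2+2(\epsilon-\epsilon^\star)\sum_{t=1}^T\ell_t\ \le\ B\,\|\mathbf w^\star-\mathbf w_1\|^2\ . \tag{4}$$

**Proof:** Fix a round with $\ell_t>0$ and let

$$\varphi(s)=\|\mathbf v_t\|^2\,\|\mathbf w(s)-\mathbf w^\star\|^2-(s-\epsilon^\star)^2\ .$$

By Eq. (1), both terms are quadratics in $s$ with leading coefficient $1$, so $\varphi$ is affine. Since $\delta(\mathbf w^\star;\mathbf z_t)\le\epsilon^\star\le\epsilon$, Eqs. (2) and (3) give $\varphi(s)\ge0$ for all $s\ge\epsilon$. Hence $\varphi$ is non-decreasing, and in particular $\varphi(\epsilon)\le\varphi(\epsilon+\ell_t)$. As $\mathbf w(\epsilon)=\mathbf w_{t+1}$ and $\mathbf w(\epsilon+\ell_t)=\mathbf w_t$, this reads

$$\ell_t^2+2(\epsilon-\epsilon^\star)\ell_t\ \le\ \|\mathbf v_t\|^2\left(\|\mathbf w_t-\mathbf w^\star\|^2-\|\mathbf w_{t+1}-\mathbf w^\star\|^2\right). \tag{5}$$

The left side is positive, so we may replace $\|\mathbf v_t\|^2$ by $B$. The resulting inequality also holds when $\ell_t=0$, where both sides vanish. Summing it over $t$ gives Eq. (4). ∎

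The earlier proofs are not long, and ours shares their final summation. The simplification lies in what one must know and compute to reach Eq. (5). The proof in [5] needs the convexity of each discrepancy, the identification of $-\mathbf v_t$ as its gradient, and the gradient inequality. It then carries a cross term and a step size through its Eqs. (11)–(15). The projection proof needs to know that the update is a projection, the obtuse-angle property, and a further argument for the linear term.

Here the only inputs are Eqs. (2) and (3). The cross term is never written down, since we look only at a leading coefficient. The estimate that [5] draws from convexity is equivalent to $\varphi$ having non-negative slope, and we obtain the sign of that slope without computing it. The proof also explains the form of the bound: the two loss terms are the single difference of squares $(\delta_t-\epsilon^\star)^2-(\epsilon-\epsilon^\star)^2$.

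## 4 The Unrealizable Case

When no vector fits all the examples, [5] fixes $\gamma>0$ and, on rounds with $\ell_t>0$, uses the shorter step

$$\mathbf w_{t+1}=\mathbf w_t+\tau_t\mathbf v_t\ ,\qquad \tau_t=\frac{\ell_t}{\|\mathbf v_t\|^2+\gamma}\ .$$

This step stays on the same line, so our argument applies to it as well. The next bound is stated without proof in [5, Thm. 3] for classification and regression. A proof appears in [6], from which we borrow the final completion of a square.

**Theorem 2** *Consider any sequence of examples for one of the problems in Table 1, with $B$ as in Thm. 1. Let $\mathbf w^\star$ be arbitrary and put $\ell_t^\star=\ell_\epsilon(\mathbf w^\star;\mathbf z_t)$. Then for every $T\ge1$, the losses of the modified algorithm satisfy*

$$\sum_{t=1}^T\ell_t^2\ \le\ (B+\gamma)\,\|\mathbf w^\star-\mathbf w_1\|^2+\Big(1+\frac B\gamma\Big)\sum_{t=1}^T(\ell_t^\star)^2\ .$$

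**Proof:** Write $\Delta_t=\|\mathbf w_t-\mathbf w^\star\|^2-\|\mathbf w_{t+1}-\mathbf w^\star\|^2$. It suffices to prove

$$\Delta_t\ \ge\ \frac{\ell_t^2}{B+\gamma}-\frac{(\ell_t^\star)^2}{\gamma} \tag{6}$$

and sum over $t$. If $\ell_t=0$, or if $\mathbf v_t=\mathbf 0$ and hence $\ell_t=\ell_t^\star$, then $\Delta_t=0$ and Eq. (6) holds.

Otherwise, define $\varphi$ with $\epsilon+\ell_t^\star\ge\delta(\mathbf w^\star;\mathbf z_t)$ in place of $\epsilon^\star$. It is affine and non-negative for $s\ge\epsilon+\ell_t^\star$, hence non-decreasing on $\mathbb R$. Dividing the inequality $\varphi(\delta_t-\tau_t\|\mathbf v_t\|^2)\le\varphi(\delta_t)$ by $\|\mathbf v_t\|^2$ gives

$$\Delta_t\ \ge\ \tau_t\left(2\ell_t-2\ell_t^\star-\tau_t\|\mathbf v_t\|^2\right)\ =\ \tau_t\ell_t+\frac{(\gamma\tau_t-\ell_t^\star)^2-(\ell_t^\star)^2}{\gamma}\ ,$$

where we used $\tau_t\|\mathbf v_t\|^2=\ell_t-\gamma\tau_t$. Since $\tau_t\ge\ell_t/(B+\gamma)$, Eq. (6) follows. ∎

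## 5 Extensions

The proof of Thm. 1 gives slightly more than Eq. (4), because it also shows that $\varphi(\epsilon)\ge0$. For regression in two or more dimensions, the resulting bound describes exactly which non-zero loss sequences can occur.

**Theorem 3** *Put $g=\epsilon-\epsilon^\star$. Under the hypotheses of Thm. 1, if $\ell_1,\dots,\ell_T$ are not all zero, then*

$$g^2+\sum_{t=1}^T\left(\ell_t^2+2g\ell_t\right)\ \le\ B\,\|\mathbf w^\star-\mathbf w_1\|^2\ . \tag{7}$$

*Conversely, fix $n\ge2$, $B>0$, $\epsilon\ge\epsilon^\star\ge0$ and $\mathbf w_1,\mathbf w^\star\in\mathbb R^n$. Any non-negative numbers $\ell_1,\dots,\ell_T$ satisfying Eq. (7) are the losses of the PA algorithm on some regression sequence that meets the hypotheses of Thm. 1.*

**Proof:** The summation in the proof of Thm. 1 discards the term $B\|\mathbf w_{T+1}-\mathbf w^\star\|^2$. On the last round $t\le T$ with positive loss we have $\mathbf w(\epsilon)=\mathbf w_{T+1}$, so $\varphi(\epsilon)\ge0$ shows that this term is at least $g^2$. This proves Eq. (7).

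For the converse we choose the examples one at a time, maintaining

$$B\|\mathbf w^\star-\mathbf w_t\|^2\ \ge\ g^2+\sum_{i=t}^T\left(\ell_i^2+2g\ell_i\right). \tag{8}$$

For $t=1$ this is Eq. (7). For $t\le T$ the right side is at least $(\ell_t+g)^2$. Since $n\ge2$, we can therefore pick $\mathbf x_t$ with $\|\mathbf x_t\|^2=B$ and $\mathbf x_t\cdot(\mathbf w^\star-\mathbf w_t)=\ell_t+g$. Set $y_t=\mathbf w^\star\cdot\mathbf x_t+\epsilon^\star$. Then $\mathbf w^\star$ has discrepancy $\epsilon^\star$, and $y_t-\mathbf w_t\cdot\mathbf x_t=\ell_t+\epsilon$. The algorithm thus suffers loss $\ell_t$ and moves to $\mathbf w_{t+1}=\mathbf w_t+\ell_t\mathbf x_t/B$. This lowers the left side of Eq. (8) by $2\ell_t(\ell_t+g)-\ell_t^2=\ell_t^2+2g\ell_t$, so Eq. (8) holds for $t+1$. ∎

Our argument depends on the squared Euclidean distance being quadratic along a line. We leave open whether it has an equally short counterpart for the multiplicative algorithm of [5], whose progress is measured by relative entropy.

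## References

[1] S. Agmon. The relaxation method for linear inequalities. *Canadian Journal of Mathematics*, 6:382–392, 1954.

[2] A. Arakcheev and H. H. Bauschke. Fejér and Fejér\* monotonicity: new results and limiting examples. arXiv:2512.17039, 2025.

[3] H. H. Bauschke and J. M. Borwein. On projection algorithms for solving convex feasibility problems. *SIAM Review*, 38(3):367–426, 1996.

[4] H. Busemann. *The Geometry of Geodesics*. Academic Press, 1955.

[5] K. Crammer, O. Dekel, S. Shalev-Shwartz, and Y. Singer. Online passive-aggressive algorithms. In *Advances in Neural Information Processing Systems 16*, pages 1229–1236, 2003.

[6] K. Crammer, O. Dekel, J. Keshet, S. Shalev-Shwartz, and Y. Singer. Online passive-aggressive algorithms. *Journal of Machine Learning Research*, 7:551–585, 2006.

[7] L. C. Evans and W. Gangbo. Differential equations methods for the Monge–Kantorovich mass transfer problem. *Memoirs of the AMS*, 137(653), 1999.

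[8] E. Hazan and S. Kakade. Revisiting the Polyak step size. arXiv:1905.00313, 2019.

[9] M. Herbster. Learning additive models online with fast evaluating kernels. In COLT, 2001.

[10] M. D. P. Monteiro Marques. *Differential Inclusions in Nonsmooth Mechanical Problems*. Birkhäuser, 1993.

[11] B. T. Polyak. Minimization of unsmooth functionals. *USSR Computational Mathematics and Mathematical Physics*, 9(3):14–29, 1969.
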